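\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\Large\bf Cost bounds from BSDEs driven by fractional Brownian motion
and a related mean-field control problem with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare a backward stochastic differential equation (BSDE) driven by fractional Brownian motion with $H>1/2$ with the control problem that it formally describes. The noise is additive, the control cost is quadratic with weight $t^{-\kappa}$, $0\le\kappa\le 2H-1$, and the state costs are smooth and Lipschitz but need not be convex.
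In dimension one, the feedback given by the BSDE costs at most $Y_0$, and strictly less unless the state costs are affine. This also holds in every dimension for submodular or convex costs. For general costs it fails in each dimension $d\ge2$, even after optimizing over all controls. If $\kappa>4H-3$, the bound is restored in all dimensions by dividing the control cost by a dimension-free constant.
For $d=1$ or $\kappa>4H-3$, we deduce that every finite-energy solution of the associated Fokker--Planck equation, started at a point, is the flow of marginals of a fractional Brownian motion with a nonanticipative, possibly randomized, drift of finite energy. For $d=1$ no extra energy is needed. This bounds mean-field delay control problems with arbitrary costs on the marginal laws by their Brownian counterparts.
\end{abstract}

\noindent\textbf{Keywords}: Backward stochastic differential equation; Fractional Brownian motion; Comparison theorem; Superposition principle; Mean-field control with delay.

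\smallskip
\noindent\textbf{2020 Mathematics Subject Classification}: 60H10, 60G22, 93E20, 49N80.

\section{Introduction}

Fractional Brownian motion (fBm) with Hurst parameter $H$ is the continuous centered Gaussian process with covariance
\[
R(t,s)=\tfrac12\big(t^{2H}+s^{2H}-|t-s|^{2H}\big).
\]
Throughout, $1/2<H<1$ and $B$ has $d$ independent components of this kind. The past of $B$ helps to predict its future, so the current state of a system driven by $B$ does not contain all the information that a controller can use.

The nonlinear BSDEs of Pardoux and Peng \cite{PP} compute the values of Brownian control problems. Hu and Peng \cite{HP} introduced their analogue for the divergence integral with respect to fBm; see also \cite{MN}, and \cite{HOS} for comparison between solutions. Bender \cite{Be} showed that these equations reduce to Brownian ones by a time change when the data are functions of the current noise. For general data even linear equations may have no solution \cite{BV}.

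Douissi, Wen and Shi \cite{DWS} added mean-field and anticipated terms, in order to control mean-field systems with delay. Their sufficient maximum principle requires concave data, and a drift that depends on the state and the control only through their laws. Such a drift is deterministic, so the controller can only translate a Gaussian law. With a random drift, It\^o's formula contains a Malliavin derivative that depends on the whole past. The maximum principles in \cite{BHOS,HHS,BJ} and the backward stochastic PDE of Han, Hu and Li \cite{HHL} allow random drifts, and lead to equations with path-dependent coefficients. Explicit solutions are known in the linear-quadratic case \cite{KLV}.

We ask what the fractional BSDE itself, which is computed from a PDE on $\R^d$, says about control with a random drift and nonconvex costs. Fix $T>0$ and $\kappa\in[0,2H-1]$, and consider
\begin{equation}\label{control}
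X^u_t=\int_0^tu_s\,ds+B_t,\qquad
J_c(u)=\E\Big[g(X^u_T)+\int_0^Tf(t,X^u_t)\,dt\Big]+\frac1{2c}\|u\|^2,
\end{equation}
where $\|u\|^2=\E\int_0^Tt^{-\kappa}|u_t|^2dt$. Let $V_c$ be the infimum of $J_c$ over adapted controls. The BSDE formally associated with $J_1$ is
\begin{equation}\label{bsde}
Y_t=g(B_T)+\int_t^T\Big[f(s,B_s)-\frac12s^\kappa|Z_s|^2\Big]ds-\int_t^TZ_s\cdot dB_s .
\end{equation}
The choice $\kappa=0$ gives the usual energy. The choice $\kappa=2H-1$ gives the weight carried by $Z$ in the solution spaces of \cite{MN,DWS}. We describe the results for smooth Lipschitz $f$ and $g$.

First, we compute the exact cost of the feedback given by \eqref{bsde}, and show that the memory term has a sign. Hence
\[
V_1\le Y_0
\]
for all such costs if $d=1$, and for submodular or convex costs in any dimension. The inequality is strict unless the costs are affine (Theorem \ref{first}). For $d=1$ and $\kappa=0$ we also characterize, within a natural class, the Gaussian noises for which the feedback has this guarantee (Proposition \ref{noise}).

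Second, we find an explicit Volterra equation driven by $B$ whose marginals are exactly those of a given diffusion with smooth compactly supported drift (Theorem \ref{volterra}). If $\kappa>4H-3$, it yields $V_{C_*}\le Y_0$ in every dimension and without structural assumptions, where $C_*$ depends only on $H$ and $\kappa$ (Theorem \ref{second}). This covers every $H\in(1/2,1)$ when $\kappa=2H-1$, and $H<3/4$ when $\kappa=0$.

Third, we prove a superposition principle, for $d=1$ or $\kappa>4H-3$. Every finite-energy probability solution of
\[
\partial_t\rho=Ht^{2H-1}\Delta\rho-\dv(b\rho),\qquad\rho_0=\delta_0,
\]
is the flow of marginals of $X^u$ for some randomized nonanticipative control $u$. Its energy is at most that of $b$ if $d=1$, and at most $C_*$ times that of $b$ if $d\ge2$ (Theorem \ref{super}). The constant $1$ fails for every $d\ge2$ and every $H$ (Theorem \ref{counter}).

Finally, in the same two cases, we bound mean-field delay control problems with fractional noise by their Brownian counterparts. The cost may be any functional of the marginal laws (Theorem \ref{mf}). All these bounds are one-sided, and $Y_0/V_1$ can be arbitrarily large (Remark \ref{reverse}).

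For Brownian noise, superposition theorems are due to Carlen \cite{Ca} and, in greater generality, Trevisan \cite{Tr}. Duality methods for this problem appear in Cattiaux and L\'eonard \cite{CL}. Hu, Ramanan and Salkeld \cite{HRS} proved a fractional version of Gy\"ongy's theorem \cite{Gy}, in which a process driven by fBm is mimicked by a path-dependent equation again driven by fBm. Knochenhauer \cite{Kn} relates generative diffusion models with fractional noise to Brownian ones. The kernel of our Volterra equation is suggested by the fluctuation--dissipation relation for Gibbs laws \cite{Ku,LLL}, and its analysis uses flows on Gaussian space in the spirit of Cruzeiro \cite{Cr}. We know of no earlier comparison of \eqref{control} with \eqref{bsde} for nonconvex costs.

Section 2 fixes the setting. Section 3 proves the comparison by two approaches. Section 4 treats the superposition principle and its sharpness, and Section 5 the mean-field problem with delay.

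\section{Preliminaries}

\subsection{Fractional Brownian motion}

Put
\[
r(t)=t^{2H},\qquad a(t)=Ht^{2H-1},\qquad\phi(x)=H(2H-1)|x|^{2H-2}.
\]
Then $R\in C^1([0,T]^2)$, $\partial_t\partial_sR(t,s)=\phi(t-s)$ and $a(t)=\int_0^t\phi(t-s)ds$. By \cite[Section 5.1]{Nu}, there are a constant $c_H>0$ and a Brownian motion $W$, generating the same filtration $\mathbb F=(\mathcal F_t)$ as $B$, such that
\begin{equation}\label{MG}
B_t=\int_0^t\Big(\int_\tau^tk(s,\tau)ds\Big)dW_\tau,\qquad
k(t,\tau)=c_H(t/\tau)^{H-\frac12}(t-\tau)^{H-\frac32}.
\end{equation}
Moreover $\phi(t-s)=\int_0^sk(t,\tau)k(s,\tau)d\tau$ for $0<s<t$. Since $H-\frac12<\frac32-H$, the function $k(\cdot,\tau)$ is strictly decreasing. Therefore
\begin{equation}\label{pred}
\int_0^sk(t,\tau)^2d\tau<\phi(t-s),\qquad0<s<t .
\end{equation}
We also use the martingale $M_t=\int_0^t\sqrt{2a(s)}\,dW_s$. Both $M_t$ and $B_t$ have the density $\gamma_t$ of $N(0,r(t)I)$.

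Let $\cV$ be the set of $v\in C^{1,2}([0,T]\times\R^d)$ such that $\nabla^2v$ is bounded and $\partial_tv$ has at most quadratic growth. The next formula is a standard consequence of Gaussian integration by parts.

\begin{proposition}\label{ito}
Let $G$ be a continuous centered Gaussian process whose components are independent, each with covariance $\int_0^t\int_0^s\varphi$, where $\varphi\in L^1([0,T]^2)$ is symmetric. Let $b$ be continuous, with $\nabla b$ bounded and continuous. Define $X$ and $\Phi$ by
\begin{equation}\label{jac}
X_t=\int_0^tb(s,X_s)ds+G_t,\qquad
\partial_t\Phi_{s,t}=\nabla b(t,X_t)\Phi_{s,t},\quad\Phi_{s,s}=I .
\end{equation}
Then, for $v\in\cV$,
\[
\E v(T,X_T)=v(0,0)+\E\int_0^T\Big[(\partial_tv+b\cdot\nabla v)(t,X_t)
+\int_0^t\varphi(s,t)\tr\big(\nabla^2v(t,X_t)\Phi_{s,t}\big)ds\Big]dt .
\]
\end{proposition}

\begin{proof}
Let $G^n$ be the linear interpolation of $G$ on the grid $\{jT/n\}$, and define $X^n,\Phi^n$ accordingly. The covariance $\varphi_n$ of a component of $\dot G^n$ is the average of $\varphi$ over the grid squares, so $\varphi_n\to\varphi$ in $L^1$. The variable $X^n_t$ is a $C^1$ Lipschitz function of a Gaussian vector. Its derivative along a perturbation $\eta$ of $G^n$ is $\int_0^t\Phi^n_{s,t}\dot\eta_sds$. Hence
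\[
\E[\nabla v(t,X^n_t)\cdot\dot G^n_t]
=\E\int_0^t\varphi_n(s,t)\tr\big(\nabla^2v(t,X^n_t)\Phi^n_{s,t}\big)ds,
\]
and the chain rule gives the formula for $G^n$. By Gronwall's lemma, $X^n\to X$ and $\Phi^n\to\Phi$ uniformly, the $\Phi^n$ are uniformly bounded, and $\sup|X^n|\le C(1+\sup|G|)$. Dominated convergence completes the proof.
\end{proof}

\subsection{The backward equation}

Our basic assumption on $f$ and $g$ is the following.
\begin{itemize}
\item[(H1)] There is $v\in\cV$ with
\begin{equation}\label{pde}
\partial_tv+a(t)\Delta v-\tfrac12t^\kappa|\nabla v|^2+f=0,\qquad v(T,\cdot)=g .
\end{equation}
\end{itemize}
By It\^o's formula for the divergence integral, $(Y_t,Z_t)=(v,\nabla v)(t,B_t)$ then solves \eqref{bsde}, as in \cite{HP,Be}. We always mean this solution, so $Y_0=v(0,0)$. If $\beta$ is progressive with $\|\beta\|<\infty$ and $\xi_t=\int_0^t\beta_sds+M_t$, the classical It\^o formula gives
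\begin{equation}\label{verif}
\E\Big[g(\xi_T)+\int_0^Tf(t,\xi_t)dt\Big]+\frac12\|\beta\|^2
=Y_0+\frac12\E\int_0^Tt^{-\kappa}\big|\beta_t+t^\kappa\nabla v(t,\xi_t)\big|^2dt .
\end{equation}

A function $w\in C^2(\R^d)$ is \emph{submodular} if $\partial_i\partial_jw\le0$ for $i\ne j$. Examples are the costs $\sum_iw_i(x_i)+\sum_{i<j}w_{ij}(x_i-x_j)$ of particle systems, with arbitrary $w_i$ and convex $w_{ij}$.

\begin{lemma}\label{exist}
Let $f,g$ be continuous and smooth in $x$, with all spatial derivatives of order at least one bounded and continuous. Then (H1) holds. If $f,g$ are bounded, then $v\in C_b^{1,2}$. If $f,g$ are submodular, respectively convex, in $x$, then so is $v$.
\end{lemma}

\begin{proof}
Let $\ell=\|\nabla g\|_\infty+T\|\nabla f\|_\infty$, and take $\chi\in C_c^\infty(\R^d)$ with $\chi(z)=|z|^2/2$ for $|z|\le\ell$. Let $P_{t,s}$ be convolution with $N(0,(r(s)-r(t))I)$, and consider
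\[
v(t)=P_{t,T}g+\int_t^TP_{t,s}\big[f(s)-s^\kappa\chi(\nabla v(s))\big]ds .
\]
As $r(s)-r(t)\ge(s-t)^{2H}$, we have $\|\nabla P_{t,s}w\|_\infty\le C(s-t)^{-H}\|w\|_\infty$. This kernel is integrable, so the Picard iteration for $\nabla v$ converges uniformly. After further differentiation in $x$, the highest derivative enters linearly, with the same kernel. By induction, all spatial derivatives of $v$ are bounded and continuous, and $v$ is a classical solution. The maximum principle for directional derivatives gives $|\nabla v|\le\ell$, so \eqref{pde} holds. The assertion for bounded data follows from the two equations for $v$.

For $i\ne j$, the entry $w_{ij}$ of $\nabla^2v$ satisfies
\[
\big(\partial_t+a\Delta-t^\kappa\nabla v\cdot\nabla-t^\kappa(w_{ii}+w_{jj})\big)w_{ij}
+\partial_i\partial_jf-t^\kappa\sum_{l\ne i,j}w_{il}w_{lj}=0 .
\]
Let $\omega(t)=\max_{i\ne j}\sup_xw_{ij}^+(t,x)$, and note that $-xy\le x^+|y|+|x|y^+$. For submodular data, the Feynman--Kac formula gives $\omega(t)\le C\int_t^T\omega(s)ds$, so $\omega=0$. For convex data, \eqref{verif} started at $(t,x)$ expresses $v(t,x)$ as the minimum over $\beta$ of a functional that is jointly convex in $(x,\beta)$. Hence $v(t,\cdot)$ is convex.
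\end{proof}

\subsection{Controls and flows of measures}

Let $\cA$ be the set of $\mathbb F$-progressive $u$ with $\|u\|<\infty$, so that $V_c=\inf_{\cA}J_c$. A \emph{randomized control} is a progressive process $u$ with $\|u\|<\infty$, defined on any filtered space that carries a Brownian motion $W$ relative to its filtration. The noise $B$ is then given by \eqref{MG}. Such a control may use extra randomness, but has no information on the future of $W$.

\begin{definition}
A \emph{finite-energy flow} is a pair $(\rho,b)$ with the following properties. The curve of probability measures $(\rho_t)_{t\le T}$ is weakly continuous, $b$ is a Borel vector field,
\[
\cE(\rho,b):=\int_0^T\!\!\int t^{-\kappa}|b(t,x)|^2\rho_t(dx)\,dt<\infty,
\]
and, for all $w\in C_b^{1,2}$ and $t\le T$,
\[
\int w(t,\cdot)\,d\rho_t=w(0,0)+\int_0^t\!\!\int(\partial_sw+a\Delta w+b\cdot\nabla w)\,d\rho_s\,ds .
\]
\end{definition}

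If $v\in C_b^{1,2}$ solves \eqref{pde}, we may take $w=v$ and complete the square. This gives
\begin{equation}\label{flowverif}
Y_0\le\int g\,d\rho_T+\int_0^T\!\!\int f\,d\rho_t\,dt+\tfrac12\cE(\rho,b).
\end{equation}

\section{Comparison theorem}

We compare $V_c$ with $Y_0$ in two ways. The first uses a feedback of the current state, and the second a control with memory.

\subsection{The first approach}

Assume (H1). Put $b=-t^\kappa\nabla v$, let $X^*$ and $\Phi$ solve \eqref{jac} with $G=B$, and set $u^*_t=b(t,X^*_t)$. Then $u^*\in\cA$. Define
\[
F_{s,t}=\tr\Phi_{s,t}-d-\log\det\Phi_{s,t},\qquad\psi(s,t)=t^{-\kappa}\phi(t-s).
\]
\begin{itemize}
\item[(H2)] Either $d=1$, or $v(t,\cdot)$ is submodular for all $t$, or $v(t,\cdot)$ is convex for all $t$.
\end{itemize}

\begin{theorem}\label{first}
Under (H1),
\begin{equation}\label{gap}
Y_0-J_1(u^*)=\E\int_0^T\Big[\psi(s,T)F_{s,T}+\int_s^T|\partial_t\psi(s,t)|\,F_{s,t}\,dt\Big]ds .
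\end{equation}
If (H2) also holds, then $V_1\le J_1(u^*)\le Y_0$. In that case $J_1(u^*)=Y_0$ if and only if $\nabla^2v\equiv0$, which forces $f$ and $g$ to be affine in $x$.
\end{theorem}

\begin{proof}
By \eqref{pde}, $\partial_tv+b\cdot\nabla v=-f-\frac12t^{-\kappa}|b|^2-a\Delta v$. Insert this in Proposition \ref{ito} and use $a(t)=\int_0^t\phi(t-s)ds$. We obtain
\[
J_1(u^*)-Y_0=\E\int_0^T\!\!\int_0^t\phi(t-s)\tr\big(\nabla^2v(t,X^*_t)(\Phi_{s,t}-I)\big)ds\,dt .
\]
The trace is bounded but in general has no sign. However, up to the factor $-t^{-\kappa}$, it is a derivative in $t$. Indeed, Liouville's formula gives
\[
\partial_tF_{s,t}=\tr\big(\nabla b(t,X^*_t)(\Phi_{s,t}-I)\big),
\]
and $\nabla b=-t^\kappa\nabla^2v$. Thus
\begin{equation}\label{gap0}
Y_0-J_1(u^*)=\E\int_0^T\!\!\int_s^T\psi(s,t)\,\partial_tF_{s,t}\,dt\,ds .
\end{equation}
Since $\nabla b$ is symmetric, we have, with the Hilbert--Schmidt norm,
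\begin{equation}\label{diag}
(t-s)^{-2}F_{s,t}\to\tfrac12|\nabla b(s,X^*_s)|^2\qquad\text{as }t\downarrow s .
\end{equation}
So we can integrate by parts in $t$ with no boundary term at $t=s$. As $\partial_t\psi<0$, this proves \eqref{gap}.

We next show that $F\ge0$ under (H2). Suppose that $v$ is submodular, which is automatic if $d=1$. Then $\nabla b$ has nonnegative off-diagonal entries, so all entries of $\Phi_{s,t}$ are nonnegative. It follows that $\partial_t\Phi^{ii}_{s,t}\ge\partial_ib_i(t,X_t^*)\Phi^{ii}_{s,t}$. Hence $\Phi^{ii}_{s,t}\ge e^{A^i}$, where $A^i=\int_s^t\partial_ib_i(\tau,X^*_\tau)d\tau$. Since $\log\det\Phi_{s,t}=\sum_iA^i$,
\[
F_{s,t}\ge\sum_i\big(e^{A^i}-1-A^i\big)\ge0 .
\]
Suppose instead that $v$ is convex. Then $\nabla b\le0$, so $\Phi_{s,t}$ is a contraction. Write $-\nabla b(t,X_t^*)=\sum_i\lambda_iy_iy_i^\top$ with $\lambda_i\ge0$ and $(y_i)$ orthonormal. Then $\partial_tF_{s,t}=\sum_i\lambda_i(1-y_i\cdot\Phi_{s,t}y_i)\ge0$, and again $F\ge0$.

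If $J_1(u^*)=Y_0$, then \eqref{gap} and continuity give $F\equiv0$ almost surely. By \eqref{diag}, $\nabla^2v(s,X^*_s)=0$ for $0<s<T$. The law of $B$ has full support among continuous paths starting at $0$, and the solution map $B\mapsto X^*$ is continuous and onto. So $X^*_s$ has full support, and $\nabla^2v\equiv0$. The converse is clear.
\end{proof}

The proof used only that the correlation of the noise is nonnegative and decreasing. This property is also necessary.

\begin{proposition}\label{noise}
Let $d=1$ and $\kappa=0$. Let $G$ be as in Proposition \ref{ito}, with $\varphi$ continuous off the diagonal and $|\varphi(s,t)|\le C|t-s|^{-\alpha}$ for some $\alpha<1$. Replace $B$ by $G$, and $a(t)$ by $\int_0^t\varphi(s,t)ds$. Then $J_1(u^*)\le v(0,0)$ for all $f,g$ satisfying (H1) if and only if, for every $s$, the function $\varphi(s,\cdot)$ is nonnegative and nonincreasing on $(s,T]$.
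\end{proposition}

\begin{proof}
As in \eqref{gap0}, $v(0,0)-J_1(u^*)=\E\,\mathcal D(A)$, where $A_t=\int_0^t\partial_xb(\tau,X^*_\tau)d\tau$ and
\[
\mathcal D(A)=\int_0^T\!\!\int_s^T\varphi(s,t)\big(e^{A_t-A_s}-1\big)\dot A_t\,dt\,ds .
\]
Stieltjes integration by parts gives sufficiency, as above.

Conversely, every smooth deterministic $A$ with $A_0=0$ arises from $v=-\dot A_tx^2/2$, with $f$ and $g$ defined by \eqref{pde}. So $\mathcal D(A)\ge0$ for all such $A$. Apply this to mollifications of a step function $A$ with jumps $\tau\in(0,T)$, and pass to the limit:
\[
\sum_\tau\int_0^\tau\varphi(s,\tau)
\Big[e^{-A_s}\big(e^{A_{\tau+}}-e^{A_{\tau-}}\big)-(A_{\tau+}-A_{\tau-})\Big]ds\ge0 .
\]
Take $A=\lambda(\mathbf 1_{[t_1,t_2)}-\mathbf 1_{[s_1,s_2)})$ with $0<s_1<s_2<t_1<t_2<T$. As $\lambda\to\infty$, the sum equals
\[
e^{2\lambda}\int_{s_1}^{s_2}\big(\varphi(s,t_1)-\varphi(s,t_2)\big)ds+O(e^\lambda).
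\]
By continuity, $\varphi(s,\cdot)$ is nonincreasing. Omitting the jump at $t_2$ shows that it is nonnegative.
\end{proof}

\begin{remark}
Let $d=1$ and $\kappa=0$. Suppose that an adversary chooses the noise among $M$ and all processes of variance $t^{2H}$ that satisfy the condition of Proposition \ref{noise}. The feedback $-\partial_xv$ costs at most $Y_0$ against each of them. By \eqref{verif}, no control costs less than $Y_0$ against $M$. So $Y_0$ is the value of this game, and the feedback given by the fractional BSDE is minimax.
\end{remark}

\begin{remark}\label{reverse}
Let $d=1$, $\kappa=0$, $f=n^2x^2/2$ and $g=nx^2/2$. Then $v=n(x^2+T^{2H}-t^{2H})/2$, so $Y_0=nT^{2H}/2$. On the other hand,
\[
0\le V_1\le J_1(u^*)=n\int_0^T\!\!\int_0^t\phi(t-s)e^{-n(t-s)}ds\,dt\le TH\Gamma(2H)\,n^{2-2H}.
\]
Hence no positive multiple of $Y_0$ is a general lower bound for $V_1$.
\end{remark}

\subsection{The second approach}

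Without (H2), the matrix $\Phi$ may rotate and $F$ may be negative. We now use the past of the state to remove the effect of the memory on the marginals.

Let $b\in C_c^\infty((0,T]\times\R^d;\R^d)$, and let $\rho_t$ be the law of the diffusion $\xi_t=\int_0^tb(s,\xi_s)ds+M_t$. Choose $\eps>0$ with $b=0$ for $t\le2\eps$. Put $h=1$ for $t\le\eps$, and for $t\ge\eps$ let $h$ solve
\begin{equation}\label{heq}
\partial_th=a\Delta h-\Big(\frac{2a}{r}x+b\Big)\cdot\nabla h+\Big(\frac{b\cdot x}{r}-\dv b\Big)h .
\end{equation}
On $[\eps,T]$ the drift in \eqref{heq} has bounded spatial derivatives, and the potential is smooth with compact support. By the Feynman--Kac formula, $h$ lies between two positive constants and has bounded spatial derivatives of all orders. Since $\partial_t\gamma=a\Delta\gamma$ and $\nabla\gamma=-x\gamma/r$, equation \eqref{heq} says that $h\gamma$ solves the Fokker--Planck equation of $\xi$. Hence $\rho_t$ has the density $h(t,\cdot)\gamma_t$. Define
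\[
q=\nabla\log h,\qquad p=\frac{b-2aq}{r}.
\]
These fields vanish for small $t$, and they are bounded together with their spatial derivatives. Substituting $rhp=hb-2a\nabla h$ shows that \eqref{heq} is equivalent to
\begin{equation}\label{cont}
\partial_th+a\Delta h+r\dv(hp)-h\,p\cdot x=0 .
\end{equation}
The operator $\partial_t+a\Delta$ here is that of the fractional BSDE. We shall read \eqref{cont} as a continuity equation for the measures $h(t,B_t)\,d\PP$ on path space. For the energy estimate we need one more assumption.
\begin{itemize}
\item[(H3)] $\kappa>4H-3$.
\end{itemize}

\begin{theorem}\label{volterra}
For $b$ as above, the unique solution $X=X^{[b]}$ of
\begin{equation}\label{vol}
X_t=B_t+\int_0^t\big[R(t,s)\,p(s,X_s)+\partial_sR(t,s)\,q(s,X_s)\big]ds
\end{equation}
has law $\rho_t$ at every time $t\le T$. Moreover $X=X^u$ for some $u\in\cA$. Under (H3),
\[
\|u\|^2\le C_*\,\cE(\rho,b),
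\]
where $C_*$ depends only on $H$ and $\kappa$. For $\kappa=2H-1$ one can take
$C_*=\big(2\Gamma(2H)\Gamma(1-H)/\Gamma(H)\big)^2$.
\end{theorem}

\begin{proof}
The kernels are bounded and $p,q$ are Lipschitz in $x$. So \eqref{vol} has a unique solution, and it is adapted.

\emph{Step 1: the marginals.} Let $B^n$ be the linear interpolation of $B$ on the grid $\{jT/n\}$. Write $B^n_t=\sum_{j=1}^ne_j(t)\zeta_j$, where the $\zeta_j$ are independent standard Gaussian vectors in $\R^d$ and the $e_j$ are continuous and piecewise linear. The function $R_n(t,s)=\sum_je_j(t)e_j(s)$ is the bilinear interpolation of $R$. Since $R$ is $C^1$, we have $R_n\to R$ and $\partial_sR_n\to\partial_sR$ uniformly for $s$ off the grid. In particular,
\[
r_n:=\sum_je_j^2\to r,\qquad a_n:=\sum_je_j\dot e_j\to a
\]
in $L^\infty(0,T)$.

For $z\in(\R^d)^n$ put $x_s(z)=\sum_je_j(s)z_j$. Let $\Theta_s$ be the flow, with $\Theta_0$ the identity, of the bounded Lipschitz vector field
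\[
\mathcal U_j(s,z)=e_j(s)\,p(s,x_s(z))+\dot e_j(s)\,q(s,x_s(z)),\qquad j=1,\dots,n .
\]
Then $X^n_t=x_t(\Theta_t\zeta)$ solves \eqref{vol} with $B^n,R_n$ in place of $B,R$. By Gronwall's lemma, $X^n\to X$ uniformly, almost surely.

Let $\mathfrak n$ be the standard Gaussian density on $(\R^d)^n$, and put $\mu(s,z)=h(s,x_s(z))\mathfrak n(z)$. Since $h\,\mathcal U_j=e_jhp+\dot e_j\nabla h$, we have
\begin{align*}
\mathfrak n^{-1}\partial_s\mu&=\partial_sh+\nabla h\cdot\dot x_s,\\
\mathfrak n^{-1}\dv_z(\mu\,\mathcal U)&=r_n\dv(hp)+a_n\Delta h-hp\cdot x_s-\nabla h\cdot\dot x_s .
\end{align*}
The terms containing the velocity $\dot x_s$ of the noise cancel. By \eqref{cont},
\[
\partial_s\mu+\dv_z(\mu\,\mathcal U)=\eps_n\mu,\qquad
\eps_n=\frac{(a_n-a)\Delta h+(r_n-r)\dv(hp)}{h},
\]
and $\|\eps_n\|_\infty\to0$. Liouville's formula now gives
\[
\mu(t,\Theta_tz)\det\nabla\Theta_t(z)=\mathfrak n(z)\exp\int_0^t\eps_n(s,\Theta_sz)\,ds .
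\]
Let $w\ge0$ be bounded and continuous. By a change of variables, $\E w(X^n_t)$ lies between the two numbers $e^{\pm T\|\eps_n\|_\infty}\E[w(B^n_t)h(t,B^n_t)]$. Letting $n\to\infty$, we get
\[
\E w(X_t)=\E[w(B_t)h(t,B_t)]=\int w\,d\rho_t .
\]

\emph{Step 2: the control.} Put $\beta_t=b(t,X_t)$ and $\theta_t=a(t)q(t,X_t)$. By Step 1, $\|\beta\|^2=\cE(\rho,b)$. For $s\le t$,
\[
R(t,s)=r(s)+\int_s^t\partial_\tau R(\tau,s)d\tau,\qquad
\partial_sR(t,s)=a(s)+\int_s^t\phi(\tau-s)d\tau .
\]
By Fubini's theorem, $X=X^u$ with
\begin{equation}\label{u}
u_t=\beta_t-\theta_t+\int_0^tK_1(t,s)(\beta_s-2\theta_s)\,ds+\int_0^tK_2(t,s)\theta_s\,ds,
\end{equation}
where
\[
K_1(t,s)=H\,\frac{t^{2H-1}-(t-s)^{2H-1}}{s^{2H}},\qquad
K_2(t,s)=(2H-1)\,\frac{(t-s)^{2H-2}}{s^{2H-1}} .
\]
This process is adapted, bounded, and zero for small $t$, so $u\in\cA$.

Both kernels are nonnegative and homogeneous of degree $-1$. Substitute $s=\sigma t$ and apply Minkowski's inequality. For the norm $\|\cdot\|$, the operator with kernel $K_i$ is then bounded by
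\[
N_i=\int_0^1K_i(1,\sigma)\,\sigma^{(\kappa-1)/2}d\sigma .
\]
As $K_i(1,\sigma)=O(\sigma^{1-2H})$ near $0$, both numbers are finite under (H3).

\emph{Step 3: the estimate for $\theta$.} Let $\mathcal H(t)=\int h\log h\,\gamma_t\,dx$, which vanishes for small $t$. The densities $h\gamma$ and $\gamma$ solve continuity equations whose velocities differ by $b-aq$. Hence
\[
\dot{\mathcal H}(t)=\int(b-aq)\cdot q\,d\rho_t .
\]
Gross's logarithmic Sobolev inequality \cite{Gr} states that $\mathcal H(t)\le\frac12r(t)\int|q|^2d\rho_t$. Let $\lambda(t)=t^{-\kappa}a(t)$, which is nondecreasing, and let $\langle\cdot,\cdot\rangle$ be the scalar product of $\|\cdot\|$. By Step 1 and $r=ta/H$,
\[
\langle\beta-\theta,\theta\rangle=\int_0^T\lambda\dot{\mathcal H}\,dt
\ge-\int_0^T\dot\lambda\,\mathcal H\,dt\ge-\frac{2H-1-\kappa}{2H}\|\theta\|^2 .
\]
Therefore $\frac{1+\kappa}{2H}\|\theta\|^2\le\langle\beta,\theta\rangle$, and so $\|\theta\|\le2\|\beta\|$. Now \eqref{u} gives $\|u\|\le(3+5N_1+2N_2)\|\beta\|$.

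If $\kappa=2H-1$, then $\|\theta\|^2\le\langle\beta,\theta\rangle$. In this case each of $\|\theta\|$, $\|\beta-\theta\|$ and $\|\beta-2\theta\|$ is at most $\|\beta\|$. The beta integral gives $N_2=\Gamma(2H)\Gamma(1-H)/\Gamma(H)$, and an integration by parts gives $N_1=N_2-1$. Hence $\|u\|\le2N_2\|\beta\|$.
\end{proof}

\begin{theorem}\label{second}
Under (H1), in every dimension,
\[
Y_0=\inf_b\ \E\Big[g(X^{[b]}_T)+\int_0^T\Big(f+\frac12t^{-\kappa}|b|^2\Big)(t,X^{[b]}_t)\,dt\Big],
\]
where $b$ ranges over $C_c^\infty((0,T]\times\R^d;\R^d)$. If (H3) also holds, then $V_{C_*}\le Y_0$.
\end{theorem}

\begin{proof}
By Theorem \ref{volterra} and \eqref{verif}, the expectation equals
\[
Y_0+\frac12\E\int_0^Tt^{-\kappa}|b+t^\kappa\nabla v|^2(t,\xi_t)\,dt .
\]
Take $b=-t^\kappa z_n$, where $z_n\in C_c^\infty((0,T]\times\R^d;\R^d)$, $|z_n|\le C(1+|x|)$, and $z_n\to\nabla v$ locally uniformly on $(0,T]\times\R^d$. The corresponding diffusions have uniformly bounded fourth moments, so the last term tends to $0$. This proves the formula. Under (H3), the expectation in it is at least $J_{C_*}(u)$, with $u$ given by \eqref{u}.
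\end{proof}

\begin{remark}
The first approach gives the constant $1$ and a control without memory, but needs (H2). The second needs no structure of the costs, but requires (H3) and loses a constant. Theorem \ref{counter} shows that some loss is unavoidable. We do not know whether a comparison for general costs holds when $d\ge2$ and $\kappa\le4H-3$.
\end{remark}

\section{Superposition principle}

The comparison holds for all smooth running costs with compact support. We can therefore dualize it into a statement on flows of measures.

\begin{theorem}\label{super}
Let $d=1$ and $c=1$, or let (H3) hold and $c=C_*$. For every finite-energy flow $(\rho,b)$ there is a randomized control $u$ such that
\[
\PP_{X^u_t}=\rho_t\quad\text{for all }t\in[0,T],\qquad\|u\|^2\le c\,\cE(\rho,b).
\]
There are also $u^n\in\cA$ with $\limsup\|u^n\|^2\le c\,\cE(\rho,b)$ and $\sup_t\mathcal W_1(\PP_{X^{u^n}_t},\rho_t)\to0$, where $\mathcal W_1$ is the Wasserstein distance of order one.
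\end{theorem}

\begin{proof}
Choose a sequence $(f_i)$ in $C_c^\infty(\R\times\R^d)$ that is dense in $C_0(\R\times\R^d)$. Put
\[
\Lambda_i(u)=\E\int_0^Tf_i(t,X^u_t)dt,\qquad\Lambda_i(\rho)=\int_0^T\!\!\int f_i\,d\rho_t\,dt .
\]
Let $\mathcal K_n\subset\R^{n+1}$ be the closure of the set of points $(\Lambda_1(u),\dots,\Lambda_n(u),e)$ with $u\in\cA$ and $e\ge\|u\|^2$.

\emph{Step 1: $\mathcal K_n$ is convex.} We use a short initial piece of the noise as a coin, a known device (compare \cite{BL}). Let $u,u'\in\cA$ and $\lambda\in(0,1)$. Choose $E_\eps\in\mathcal F_\eps$ of probability $\lambda$, and set
\[
u^\eps=\mathbf 1_{(\eps,T]}\big(\mathbf 1_{E_\eps}u+\mathbf 1_{E_\eps^c}u'\big)\in\cA .
\]
By backward martingale convergence and Blumenthal's law, $\E[\mathbf 1_{E_\eps}\eta]\to\lambda\E\eta$ for every integrable $\eta$. The $f_i$ are Lipschitz, so switching off the control on $[0,\eps]$ has a vanishing effect. Hence $\Lambda_i(u^\eps)$ and $\|u^\eps\|^2$ converge to the corresponding convex combinations.

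\emph{Step 2: $\mathcal K_n$ contains $(\Lambda_1(\rho),\dots,\Lambda_n(\rho),c\,\cE(\rho,b))$.} Otherwise there are $\lambda_0\ge0$ and $\lambda_1,\dots,\lambda_n\in\R$ with
\[
\inf_{u\in\cA}\Big\{\sum_{i=1}^n\lambda_i\Lambda_i(u)+\lambda_0\|u\|^2\Big\}
>\sum_{i=1}^n\lambda_i\Lambda_i(\rho)+\lambda_0c\,\cE(\rho,b).
\]
The inequality survives a small increase of $\lambda_0$. After rescaling we may therefore assume $\lambda_0=1/(2c)$. Take $f=\sum_{i=1}^n\lambda_if_i$ and $g=0$. The left side is $V_c$. By Lemma \ref{exist} and \eqref{flowverif}, the right side is at least $Y_0$. This contradicts Theorem \ref{first} or Theorem \ref{second}.

\emph{Step 3: the limit.} By Step 2 there are $u^n\in\cA$ with $|\Lambda_i(u^n)-\Lambda_i(\rho)|\le1/n$ for $i\le n$, and $\|u^n\|^2\le c\,\cE(\rho,b)+1/n$. The processes $U^n=\int_0^\cdot u^n_sds$ are bounded in $L^2(\Omega;C^{1/2})$, so the laws of $(W,B,U^n)$ are tight. Pass to a subsequence and use Skorokhod's representation. The triples then converge uniformly, almost surely, to a limit $(W,B,U)$, and the joint law of $(W,B)$ is unchanged.

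The independence of $W_{t+\cdot}-W_t$ from the path of $(W,U^n)$ on $[0,t]$ passes to the limit. So $W$ is a Brownian motion for the filtration of $(W,U)$. The functional $U\mapsto\int_0^Tt^{-\kappa}|\dot U_t|^2dt$, taken to be $+\infty$ unless $U$ is absolutely continuous, is lower semicontinuous. By Fatou's lemma, $u=\dot U$ is a randomized control with $\|u\|^2\le c\,\cE(\rho,b)$.

The $L^2$ bound gives $\E\sup_t|X^{u^n}_t-X^u_t|\to0$ on the new space. Hence $\Lambda_i(u)=\Lambda_i(\rho)$ for all $i$. It follows that $\PP_{X^u_t}=\rho_t$ for almost every $t$, and then for every $t$ by continuity. The same convergence proves the last assertion.
\end{proof}

The constant $1$ cannot be lowered. Indeed, if $b$ depends only on $t$, then $\E u_t=b(t)$ for almost every $t$, so $\|u\|^2\ge\cE(\rho,b)$. We now show that this constant is special to dimension one.

\begin{theorem}\label{counter}
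Let $d\ge2$, $H\in(1/2,1)$ and $\kappa\in[0,2H-1]$. There is a running cost $f$, quadratic in $x$, such that (H1) holds with $g=0$ and the infimum of $J_1$ over all randomized controls exceeds $Y_0$. Consequently Theorem \ref{super} is false with $c=1$, and $V_1>Y_0$ for $g=0$ and some $f\in C_c^\infty$.
\end{theorem}

\begin{proof}
It suffices to treat $d=2$, since the cost may ignore the other coordinates.

\emph{Step 1: a gradient feedback that performs a half turn.} Let
\[
D=\sqrt3\,\pi\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
L=2\pi\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
Q(\sigma)=e^{\sigma L}e^{\sigma(D-L)} .
\]
Then $Q'=\hat SQ$, where $\hat S(\sigma)=e^{\sigma L}De^{-\sigma L}$ is symmetric and traceless. Since $e^L=I$ and $(D-L)^2=-\pi^2I$, we have $Q(1)=-I$.

Let $0<\eps<T/2$. Let $\sigma_t$ increase smoothly from $0$ to $1$, with $\dot\sigma\le2/\eps$ and $\dot\sigma$ supported in $(T-\eps,T)$. Put
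\[
S_t=\dot\sigma_t\hat S(\sigma_t),\qquad v(t,x)=-\tfrac12t^{-\kappa}x\cdot S_tx,
\]
and define $f$ by \eqref{pde}. Then $g=0$, $Y_0=0$, $\Delta v=0$ and $u^*_t=S_tX^*_t$. The matrices $\Phi_{s,t}=Q(\sigma_t)Q(\sigma_s)^{-1}$ are deterministic, have determinant one, and are bounded uniformly in $\eps$.

\emph{Step 2: the gain from prediction.} Let $u$ be a randomized control with filtration $(\mathcal G_t)$, and put $w_t=u_t-S_tX^u_t$. The paths of $X^u$ have finite $p$-variation for some $p<2$. The pathwise chain rule for $v(t,X^u_t)$ gives
\[
\int_0^T\Big[f(t,X^u_t)+\frac12t^{-\kappa}|u_t|^2\Big]dt
=\frac12\int_0^Tt^{-\kappa}|w_t|^2dt-\int_0^Tt^{-\kappa}S_tX^u_t\cdot dB_t ,
\]
where the last integral is of Riemann--Stieltjes type. Subtract the same identity for $u^*$, and use $X^u_t-X^*_t=\int_0^t\Phi_{s,t}w_sds$. We get
\[
J_1(u)=J_1(u^*)+\frac12\|w\|^2-\E\int_0^Tw_s\cdot\Xi_s\,ds,
\]
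where, by \eqref{MG},
\[
\Xi_s=\E\Big[\int_s^Tt^{-\kappa}\partial_t\Phi_{s,t}^\top\,dB_t\,\Big|\,\mathcal G_s\Big]
=\int_0^s\Big(\int_s^Tt^{-\kappa}\partial_t\Phi^\top_{s,t}\,k(t,\tau)\,dt\Big)dW_\tau .
\]
Completing the square and using \eqref{gap0}, we find
\begin{equation}\label{lower}
J_1(u)\ge-\int_0^T\!\!\int_s^T\psi(s,t)\tr\partial_t\Phi_{s,t}\,dt\,ds
-\frac12\int_0^Ts^\kappa\,\E|\Xi_s|^2ds .
\end{equation}
The right side does not depend on $u$.

\emph{Step 3: the limit $\eps\to0$.} For fixed $s<T$, the measure $\partial_t\Phi_{s,t}\,dt$ has bounded total variation, concentrates at $T$, and has total mass $-2I$ for small $\eps$. For $\alpha\in(0,1)$,
\[
\frac1\eps\int_{s\vee(T-\eps)}^T(t-s)^{-\alpha}dt\le C_\alpha(T-s)^{-\alpha}.
\]
Apply this with $\alpha=2-2H$ to the first term of \eqref{lower}. For the second term, apply it with $\alpha=1-H$, after Minkowski's inequality and \eqref{pred}. Both integrands in $s$ are then bounded by $C(T-s)^{2H-2}$. By dominated convergence, the right side of \eqref{lower} tends to
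\[
4T^{-\kappa}\int_0^T\Big[\phi(T-s)-\Big(\frac sT\Big)^\kappa\int_0^sk(T,\tau)^2d\tau\Big]ds .
\]
This is positive by \eqref{pred}, which proves the first assertion for small $\eps$.

By \eqref{verif}, the diffusion $d\xi_t=S_t\xi_tdt+dM_t$ has total cost $Y_0$. So no randomized control realizes its marginals with the same or a smaller energy. Finally, the proof of Theorem \ref{super} used $V_c\le Y_0$ only for $g=0$ and $f\in C_c^\infty$. For $c=1$, this inequality must therefore fail for some such $f$.
\end{proof}

\section{Optimal control problem}

Let $\delta>0$, let $x_0:[-\delta,0]\to\R^d$ be continuous, and consider
\begin{equation}\label{state}
\begin{cases}
dX_t=\big[\mathfrak b(t,\PP_{X_t},\PP_{X_{t-\delta}},\E u_t)+u_t\big]dt+dB_t,&t\in[0,T];\\
X_t=x_0(t),&t\in[-\delta,0],
\end{cases}
\end{equation}
where $\mathfrak b$ is measurable. The term $\mathfrak b$ is a drift of the kind studied in \cite{DWS}, with the law of the control entering through its mean. The added term $u_t$ is random, and lets the controller change the shape of the law of $X_t$. The cost is
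\[
\mathcal J_c(u,X)=\Psi\big((\PP_{X_t})_{t\le T},(\E u_t)_{t\le T}\big)+\frac1{2c}\|u\|^2 ,
\]
where $\Psi$ is any real functional of a curve of laws and an element of $L^2(0,T;\R^d)$. For instance, $\Psi$ may contain a nonconvex running cost of $(\PP_{X_t},\PP_{X_{t-\delta}})$.

A pair $(u,X)$ is \emph{admissible} if $u$ is a randomized control and $X$ solves \eqref{state}, with the term $\mathfrak b$ integrable in time. Let $\mathsf V^B_c$ be the infimum of $\mathcal J_c$ over admissible pairs. Let $\mathsf V^M$ be the infimum of $\mathcal J_1$ when $B$ is replaced by the time-changed Brownian motion $M$.

\subsection{Comparison of the values}

\begin{theorem}\label{mf}
Let $d=1$ and $c=1$, or let (H3) hold and $c=C_*$. Then
\[
\mathsf V^B_c\le\mathsf V^M .
\]
Suppose in addition that $\mathfrak b$ is uniformly $\mathcal W_1$-Lipschitz in its two measure arguments, and that $\Psi$ is upper semicontinuous in its first argument for uniform $\mathcal W_1$ convergence. Then the inequality also holds when $\mathsf V^B_c$ is computed over controls in $\cA$ only.
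\end{theorem}

\begin{proof}
Let $(\beta,\xi)$ be admissible for the noise $M$. Write $\xi_t=m_t+\bar\xi_t$, where $\bar\xi_t=\int_0^t\beta_sds+M_t$ and $m$ is deterministic. Let $\rho_t$ be the law of $\bar\xi_t$, and let $b(t,x)$ be a Borel version of $\E[\beta_t\mid\bar\xi_t=x]$. By It\^o's formula and Jensen's inequality, $(\rho,b)$ is a finite-energy flow with $\cE(\rho,b)\le\|\beta\|^2$.

Take $u$ from Theorem \ref{super}, and put $X=m+X^u$. Then $\PP_{X_t}=\PP_{\xi_t}$ for all $t$. Comparing means gives $\E u_t=\E\beta_t$ for almost every $t$. So $\mathfrak b$ and $\Psi$ have the same arguments for the two pairs. Hence $(u,X)$ is admissible for \eqref{state}, and $\mathcal J_c(u,X)\le\mathcal J_1(\beta,\xi)$.

For the second assertion, take $u^n\in\cA$ from Theorem \ref{super}, and set $\tilde u^n=u^n-\E u^n+\E\beta$. Convergence in $\mathcal W_1$ gives $\int_0^t\E u^n_sds\to\int_0^t\E\beta_sds$ uniformly in $t$. Hence $\liminf\|\E u^n\|\ge\|\E\beta\|$, and
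\[
\limsup\|\tilde u^n\|^2=\limsup\big(\|u^n\|^2-\|\E u^n\|^2+\|\E\beta\|^2\big)\le c\|\beta\|^2 .
\]
The laws of $X^{\tilde u^n}_t$ also converge to $\rho_t$ in $\mathcal W_1$, uniformly in $t$.

For the control $\tilde u^n$, write the state as $m^n+X^{\tilde u^n}$. Then \eqref{state} becomes a deterministic Lipschitz delay equation for $m^n$. Its right side differs from the integrable function $\dot m_t$ by at most $C\sup_{s\le t}|m^n_s-m_s|+o(1)$. So it has a unique solution, and $m^n\to m$ uniformly by Gronwall's lemma. Since $\E\tilde u^n=\E\beta$, upper semicontinuity of $\Psi$ completes the proof.
\end{proof}

\subsection{Application and example}

The proof preserves every marginal exactly, so it also applies to constraints on the laws. Let $d=1$, $\kappa=0$ and $\lambda\in\R$, and consider
\[
dX_t=\big(u_t-\lambda\,\E X_{t-\delta}\big)dt+dB_t .
\]
Let $\zeta$ have mean zero, variance one, and a positive $C^1$ density $\varrho$ with finite Fisher information $\mathcal I=\int(\varrho')^2/\varrho$. The density may have any number of modes. Let $m$ be continuous on $[-\delta,T]$, equal to $x_0$ on $[-\delta,0]$, and $C^1$ on $[0,T]$. We ask that $X_t$ have the law of $m_t+t^H\zeta$ at every time $t\in[0,T]$.

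Let $\rho_t$ be the law of $t^H\zeta$, and put
\[
b(t,x)=Ht^{H-1}\Big(y+\frac{\varrho'(y)}{\varrho(y)}\Big),\qquad y=t^{-H}x .
\]
Integration by parts shows that $\E(\zeta+\varrho'(\zeta)/\varrho(\zeta))^2=\mathcal I-1$, and that $(\rho,b)$ is a finite-energy flow. Theorem \ref{super} provides a randomized control with these marginals, and this control has mean zero. Adding the deterministic function $\dot m_t+\lambda m_{t-\delta}$ to it, we obtain a control $u$ that meets the constraint, with
\[
\E\int_0^Tu_t^2\,dt\le\int_0^T(\dot m_t+\lambda m_{t-\delta})^2dt
+(\mathcal I-1)\,\frac{H^2T^{2H-1}}{2H-1}.
\]
By Jensen's inequality, every control that meets the constraint pays at least the first term, which is the cost of steering the mean against the delay. The second term bounds the cost of maintaining the non-Gaussian profile.

\end{document}
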